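# Distributed Computing with Channel Noise: When the Logarithm Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ users simulate an $L$-bit asynchronous protocol while an adversary flips $T$ bits on their channels. Aggarwal, Dani, Hayes and Saia showed that over private channels $O(L\log(nL/\delta)+T)$ bits suffice, with failure probability $\delta$ and no knowledge of $T$. Is the logarithm needed? Is the privacy?

We prove that a factor of $\log n$ is necessary in the worst case against a computationally unbounded adversary who sees which channels are in use, but never sees a transmitted value. The bound covers every randomized simulation that has no pre-shared keys and slowdown at most $2^{n^c}$, for a constant $c>0$. It holds although users may choose when to speak and silence is free. It also holds for arbitrarily long protocols, for constant failure probability, and when $T$ is known and is only $L/n^{1-\varepsilon}$.

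We then show that $O((L+m)\log(nL/\delta)+T)$ bits suffice on any $m$-edge network without private channels: the adversary may see everything except the coins and bit values of the current time step. For $m\le L\le\mathrm{poly}(n)$ and polynomial time, the optimal overhead is therefore $\Theta(\log n)$ against both adversaries. Finally, if the flips are fixed in advance, then $8(L+T)$ bits suffice, at a polynomial cost in time.

## 1 Introduction

Imagine that the users of a network must carry out a distributed protocol while an adversary tampers with their channels, and that nobody knows how much tampering to expect. How many bits must they spend for each bit of the protocol? And what must they hide from the adversary?

Aggarwal, Dani, Hayes and Saia [1] gave a general solution. Their compiler works on any network and for any finite amount of noise, and it pays a constant number of bits per flip. It assumes private channels, and it spends $O(\log(nL/\delta))$ bits on each one-bit message. For two users this logarithm can be removed [6, 9]. For many users, constant overhead is known when about a $1/m$ fraction of the communication is corrupted [13, 15, 16]. One might hope that privacy gives constant overhead together with a constant cost per flip.

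The answer depends on what "private" means. A channel may hide the *values* of the bits on it, as encryption does. It may also hide the *traffic*, that is, whether anything is being sent. We consider three adversaries, in increasing order of strength.

- An **oblivious** adversary fixes her flips in advance. The main theorem of [1] is stated for this adversary.
- A **traffic-aware** adversary sees which channels carry a bit, in the current step and all earlier ones. She sees nothing else.
- An **eavesdropping** adversary also sees the inputs and all coins and bits of earlier steps. Only the coins and bit values of the current step are hidden.

Against an adversary who also sees the current bits, unknown noise cannot be tolerated at all [6, Theorem 6.1].

**Our Problem and Result.** Our main theorem is that hiding values cannot remove the logarithm. Throughout, users have private coins but no pre-shared keys, and adversaries are computationally unbounded.

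**Theorem 1.1.** *Fix $\varepsilon\in(0,1)$ and let $c=\varepsilon/10^6$. Let $n$ be sufficiently large, $n\le S\le 2^{n^c}$ and $L\ge 5n$. There is a network with $n$ users and at most $2n$ edges, and an asynchronous protocol $\pi$ on it that sends between $2L/3$ and $L$ bits, with the following property. For every randomized synchronous protocol $\pi'$, there are an input and a traffic-aware adversary flipping at most $L/n^{1-\varepsilon}$ bits such that, with probability more than $1/3$, one of the following occurs:*

1. *$\pi'$ does not produce the output of $\pi$;*
2. *$\pi'$ runs for more than $SL$ time steps;*
3. *$\pi'$ sends more than $cL\log n$ bits.*

The protocol $\pi'$ may be tailored to $\pi$, to the network and to the adversary's budget. Since $L$ is arbitrary, no additive set-up cost depending on $n$ avoids the bound. Some limit on time is needed, since the timing of a single bit could otherwise encode an entire input.

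Next, logarithmic overhead does not require private channels.

**Theorem 1.2.** *There is a compiler which, given $n$ and $\delta\in(0,1/2]$, simulates any asynchronous protocol on any network against an eavesdropping adversary who flips at most $T$ bits. With probability at least $1-\delta$, all users halt with a valid execution of the protocol, having sent*
$$O\big((L+m)\log(nL/\delta)+T\big)$$
*bits in $O(R\log(nR/\delta))$ time steps. Here $L$ is the length of that execution, $m$ is the number of edges and $R=L+m+T$. The users need not know $L$, $T$ or the topology.*

The last open question in [1] asks how many random bits must be hidden from the adversary. Theorem 1.2 shows that none need stay hidden beyond the step in which it is generated.

Finally, hiding the traffic does remove the logarithm.

**Theorem 1.3.** *Against an oblivious adversary, for every integer $k\ge1$, the bounds in Theorem 1.2 can be replaced by $8k(L+T)$ bits and $O\big(kR(nR/\delta)^{2/k}\big)$ time steps, where now $R=L+T$.*

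This algorithm sends fewer bits than that of [1] on short messages, but it is slower.

To summarize, consider protocols with $m\le L\le\mathrm{poly}(n)$, and polynomial-time simulations that fail with probability at most $1/3$ and send $O(f(n)L+T)$ bits. The best worst-case overhead $f$ is as follows.

| Adversary | Overhead |
|---|---|
| Oblivious | $O(1)$ |
| Traffic-aware | $\Theta(\log n)$ |
| Eavesdropping | $\Theta(\log n)$ |

### 1.1 Related Work

**Interactive Communication.** Schulman [20] introduced coding for two-party protocols, and Rajagopalan and Schulman [19] extended it to networks with random noise. Against adversarial noise, constant-rate schemes for protocols with a fixed order of speaking tolerate a fraction $O(1/m)$ of errors [13, 15, 16]. The scheme of Gelles, Kalai and Ramnarayan [13] attains this fraction against oblivious noise. Censor-Hillel, Gelles and Haeupler [5] treat asynchronous networks, with noise fraction $\Theta(1/n)$ and overhead $O(n\log^2 n)$.

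Unknown amounts of noise were first studied by Dani et al. [6]. Fargion, Gelles and Gupta [9] obtain $O(L+T)$ bits and exponentially small failure probability for two users and oblivious noise. For many users, the best previous bound we know is that of [1].

**Lower Bounds.** The closest results concern random noise. Braverman, Efremenko, Gelles and Haeupler [3] prove an overhead of $\Omega(\log n/\log\log n)$ on the star when all users speak in every round. Gelles and Kalai [12] prove $\Omega(\log n)$ on the cycle when the order of speaking is prescribed. Efremenko, Kol, Paramonov and Saxena [8] rule out constant rate for adaptive protocols on the noisy broadcast channel.

These bounds do not imply Theorem 1.1. In our setting the noise is polynomially sparse, silence is free, and the users can agree on secret keys and then communicate through timing. Theorem 1.3 shows that this freedom can defeat a weaker adversary.

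Our hard problem is a form of the pointer jumping used in [3]. It exploits the familiar fact that a sum of $n$ noisy terms is useless until most terms are known with error about $1/n$ [10]. Our accounting for secret keys follows the principle that authentication consumes key entropy [18].

**Jamming and Authentication.** Our algorithms combine known ideas. That noise is hard to turn into silence is used in [1, 6] and in integrity codes [4]. Handshakes with a veto appear in the radio protocols of [2, 14]. Parity bits for retransmission are used in [1, 11], random transmission times in [17], and adversaries with delayed observations are studied in [7]. The main technical contribution here is the lower bound.

### 1.2 Formal Model

We follow [1], giving each edge one channel in each direction. Logarithms are base 2.

**Asynchrony of $\pi$.** The protocol $\pi$ is event-driven and runs over reliable FIFO channels. Its messages come from a prefix-free set, so they can be delivered bit by bit. Every execution in which all messages are eventually delivered is finite, and every user terminates in it. Messages to terminated users are discarded. We assume $L\ge1$.

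**Synchrony of $\pi'$.** The simulation has a common clock, and local computation is free. In each step, on each outgoing channel, a user sends one bit or is silent. This choice may depend on its input, its coins and what it read in earlier steps. Only sent bits count as communication.

**Silence on the channel.** The receiver reads a bit in every step. If a bit was sent, the receiver reads it, unless the adversary pays one flip to invert it. In the first step of a run of silence, the adversary chooses the reading for free. In each later step of the run, the previous reading is repeated, unless she pays one flip to invert it.

### 1.3 Overview of Our Result

Both algorithms are built from a *beep*, a signal that the adversary can imitate but can almost never erase. A constant number of beeps delivers one symbol. Against an eavesdropper, a beep is a logarithmic number of fresh random bits. Against an oblivious adversary, it is a constant number of bits sent at random times.

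For the lower bound, a hub must repeatedly add up values held by many leaves, and each sum determines which values are needed next. Occasionally our adversary cuts a leaf off and impersonates each side to the other. She must guess the bits that she wants to cancel, and she guesses $w$ of them correctly with probability $2^{-w}$. For $w$ a small multiple of $\log n$, enough cuts succeed to randomize the sum.

The difficulty is that the users may share keys that she has never seen, and may use them to choose *when* to speak. We let her predict the traffic from past traffic. Whenever her prediction is much worse than it would be with full knowledge, she learns something about the hidden bits. Each transmitted bit adds at most one bit to her uncertainty, so this cannot happen often.

We use this to divide the history of each leaf into *blocks*. In expectation there is about one block per $\log n$ bits sent, and what the leaf says in a block stays doubtful until the block ends. Each sum then forces a constant fraction of the leaves to end a block.

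### 1.4 Rate

By Theorem 1.1, a constant-rate simulation with polynomial slowdown cannot in general tolerate a noise fraction $n^{-1+\varepsilon}$ from a traffic-aware adversary. Remark 5.7 extends this to protocols with a fixed order of speaking on the star. On sparse networks, then, hiding values cannot improve the resilience of constant-rate coding beyond $n^{-1+o(1)}$.

In contrast, Theorem 1.2 sends $O(T)$ bits once $T\ge(L+m)\log(nL/\delta)$. At logarithmic overhead, the number of flips may be a constant fraction of the communication.

### 1.5 Paper Organization

Section 2 describes our algorithms and Section 3 analyzes them. Section 4 constructs the hard protocol and the adversary, and Section 5 proves Theorem 1.1. Section 6 lists open problems.

## 2 Our Algorithms

### 2.1 Notation and Definitions

Time is divided into rounds $r=1,2,\dots$. Let $\delta_r=\delta/(20n^2r^2)$. A *link* is an ordered pair of neighbors, whom we call Alice and Bob. Each link has nine *slots* per round, and the two links of an edge use disjoint slots.

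**Beeps.** Let $k_r=\lceil 8\ln(1/\delta_r)\rceil$. A slot of round $r$ lasts $k_r+1$ steps. To *beep*, a user sends a fresh uniform bit in each of them. The listener *hears* a beep if at least $k_r/4$ pairs of consecutive readings in the slot differ. A beep is *lost* if it is sent but not heard, and *false* if it is heard but not sent.

### 2.2 Algorithm Overview

Alice keeps a queue of the bits that $\pi$ asks her to send to Bob. When she terminates in $\pi$, she appends a symbol END. Symbols are numbered consecutively. The steps of $\pi$ are performed between rounds.

> **Algorithm 1: one round on one link.**
>
> 1. *Data.* There are six data slots, one for each pair (symbol, parity). If her queue is nonempty, Alice is *active*. She then beeps in the slot given by the first symbol and the parity of its number.
> 2. *Query.* If Bob heard a beep in exactly one data slot, he beeps.
> 3. *Veto.* If Alice hears a query and is not active, she beeps.
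> 4. *Retry.* If Bob sent a query and heard no veto, he *accepts* the pair that he heard. If he heard a beep in some data slot and does not accept, he beeps.
> 5. If Alice is active and hears no retry, she removes the first symbol.

Bob *delivers* an accepted symbol if its parity is that of the next number he expects. He *leaves* the link, and is silent on it thereafter, once he has delivered END or terminated in $\pi$. Alice leaves once she has removed END. A user halts when it has terminated in $\pi$ and left all its links.

### 2.3 The Variant for Oblivious Noise

Now a slot consists of $k\lceil\delta_r^{-1/k}\rceil$ *cells* of three steps each. It therefore has at least $1/\delta_r$ sets of $k$ cells. To *mark* a cell, a user is silent, then sends $0$, then sends $1$. The user is silent in unmarked cells. The listener *sees* a cell if its three readings are not all equal.

A beep marks a uniformly random set of $k$ cells, and is heard if any cell is seen. We make two further changes.

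- The veto slot becomes an *echo* slot. If Alice is active and sees exactly $k$ cells in the query slot, she marks the same cells in the echo slot. Bob accepts only if he sent a query and the cells he sees in the echo slot are exactly those he marked.
- There is no END symbol. Alice leaves when she has terminated in $\pi$ and her queue is empty.

### 2.4 Failure Events

The failure events are a lost beep and, in the variant, Bob accepting while Alice is not active.

A link is *disturbed* in a round of Algorithm 1 if one of its slots has a false beep. In the variant, it is disturbed if one of its slots has a flip.

## 3 Analysis

### 3.1 Probability of Failure

**Lemma 3.1.** *With probability at least $1-\delta$, no failure event occurs. In Algorithm 1, a false beep in round $r$ takes at least $k_r/4$ flips.*

*Proof.* An eavesdropper chooses each flip without knowing the fresh bit to which it applies. The readings during a beep are therefore independent and uniform, and so are the differences between consecutive readings. By Hoeffding's inequality, the beep is lost with probability at most $e^{-k_r/8}\le\delta_r$. In a silent slot, each difference costs a flip.

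In the variant, an unmarked cell is unseen exactly when neither of its last two steps is flipped. A marked cell is unseen only if exactly one of them is flipped. So for fixed flips, at most one choice of $k$ cells results in a lost beep, which has probability at most $\delta_r$. If Alice is not active, the cells Bob sees in the echo slot are determined by the flips. They match his random query with probability at most $\delta_r$.

There are fewer than $n^2$ links. On each, round $r$ contains a failure event with probability at most $4\delta_r$. Finally, $\sum_r4n^2\delta_r<\delta$. ∎

For the rest of this section, assume that no failure event occurs.

### 3.2 Correctness

**Lemma 3.2.** *On every link the following hold.*

1. *If Bob accepts a pair, then Alice is active and it is her pair.*
2. *If Alice removes a symbol, then Bob accepted it in that round or has left.*
3. *Until he leaves, Bob delivers Alice's symbols in order, each exactly once.*
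4. *In an undisturbed round, an active Alice removes a symbol. If she is not active, nothing is sent.*

*Proof.* We use induction on the round. Suppose Bob accepts in Algorithm 1. By (2) and (3) for earlier rounds, Alice has not left. If she were not active, she would hear the query and veto it, and Bob would hear the veto. So she is active. In the variant this holds by assumption. Bob hears her data beep and no other, which proves (1).

If Alice is active and Bob has not left, he hears a data beep. He either accepts or sends a retry, which she hears. This proves (2).

Hence, while symbol $i$ is first in the queue, a Bob who has not left has delivered the first $i-1$ or the first $i$ symbols. The parity distinguishes these cases, proving (3).

In an undisturbed round every slot is received correctly. If Alice is active, Bob accepts or has left, so there is no retry. Otherwise nobody has a reason to send. This proves (4). ∎

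### 3.3 Resource Costs

*Proof of Theorems 1.2 and 1.3.* There are at most $T$ disturbed (link, round) pairs. By Lemma 3.2, every symbol is eventually removed, and the links behave as reliable FIFO channels. The users thus carry out a valid execution of $\pi$, which is finite.

If all queues are empty at the start of a round, no message is pending, so every user has terminated and halted. In any other round, some link is disturbed or removes a symbol. Hence Algorithm 1 takes at most $L+2m+T$ rounds and the variant at most $L+T$. Multiplying by the length of the last round gives the time bounds.

In Algorithm 1, a disturbed pair in round $r$ sends at most $4(k_r+1)$ bits and contains at least $k_r/4$ flips. Such pairs send $O(T)$ bits in total. At most $M=L+2m$ undisturbed pairs send anything, and they send $O(M\log(n(M+T)/\delta))$ bits in total. The claimed bound follows from $M\log(1+T/M)=O(T)$ and $m\le n^2$.

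In the variant, at most $L+T$ pairs send anything, and each sends at most $8k$ bits. ∎

## 4 A Hard Protocol and Its Adversary

We turn to Theorem 1.1. All asymptotic statements are for $n\to\infty$ with $\varepsilon$ fixed, uniformly in $S$ and $L$.

### 4.1 The Protocol $\pi$

Choose a prime $W$ with $(\log S)^3\le W\le2(\log S)^3$. Then $W\le2n^{\varepsilon/20}$. Set
$$N=\Big\lfloor\frac{n-1}{W+1}\Big\rfloor,\qquad d=\Big\lfloor\frac L{5N}\Big\rfloor .$$
For large $n$ we have $N\ge n^{1-\varepsilon/20}/3$, $d\ge W$ and $5Nd\le L\le6Nd$.

The network has a *hub* and $N$ *leaves*. Each leaf is joined to the hub by $W$ paths of length two, whose middle users are *relays* indexed by $\mathbb Z_W$. Any remaining users are attached to the hub and terminate immediately.

A *node* is a string over $\mathbb Z_W$ of length at most $d$. Leaf $u$ holds a table $x_u$ with an entry $x_u(p)\in\mathbb Z_W$ for each node $p$ of length less than $d$. The *true path* starts at the empty string $p_0$, and
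$$p_{j+1}=p_j\circ z_{j+1},\qquad z_{j+1}=\sum_u x_u(p_j)\bmod W .$$
The hub must output $p_d$.

In stage $j$, each leaf $u$ sends a $0$ to the hub through its relay $x_u(p_j)$. When the hub has all $N$ messages, it answers each leaf with a $0$ through relay $z_{j+1}$. After $d$ stages, it sends a $1$ to each relay to stop it. This asynchronous protocol sends $4Nd+NW$ bits, which lies between $2L/3$ and $L$.

### 4.2 Notation and Definitions

Fix $\pi'$. We run it for $\tau=\lfloor SL\rfloor$ steps, with all table entries independent and uniform. Put
$$w=\Big\lfloor\frac{\varepsilon}{20}\log n\Big\rfloor,\quad q=n^{-1+\varepsilon/2},\quad B=cL\log n,\quad \lambda=\frac{10B}{N},\quad \bar\lambda=\lambda+2w+2W.$$
For large $n$,
$$d\le\bar\lambda\le 60\,cd\log n+4d. \tag{1}$$

We regard all users other than the leaves as a single machine, the *core*, and add no noise inside it. A leaf has $W$ channels to the core and $W$ from it. We call these its *connection*.

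An *action* is a vector in $\{0,1,\text{silent}\}^W$. For an action $a$, let $\operatorname{supp}a$ be the set of its nonsilent coordinates and let $|a|=|\operatorname{supp}a|$. Let $[a]\in\{0,1\}^W$ be obtained by replacing silence by $0$. On a given connection, $a_t$ denotes the action of the leaf in step $t$, and $b_t$ that of the core.

A traffic-aware adversary can arrange that the core reads $[a_t]\oplus e_t$ and the leaf reads $[b_t]\oplus f_t$, for noise vectors $e_t,f_t$ of her choice. Indeed, she knows when a channel is silent and controls its reading at those times. Each $1$ in the noise costs at most two flips: one to create it and one to restore the reading afterwards.

### 4.3 The Adversary

A separate adversary attacks each connection, using independent coins and only the traffic on that connection. Fix a leaf $u$. The *history* $R_t$ lists both actions and the adversary's random choices in steps $1,\dots,t$. Her *view* $A_t$ is the same list with each real action replaced by its support.

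**Predictions.** For a view $A$ of length $t-1$, define distributions on actions by
$$Q^a(a\mid A)=2^{-|a|}\Pr[\operatorname{supp}a_t=\operatorname{supp}a\mid A_{t-1}=A],$$
$$Q^b(b\mid A)=2^{-|b|}\Pr[\operatorname{supp}b_t=\operatorname{supp}b\mid A_{t-1}=A].$$
If $A$ has probability zero, both predict silence. The probabilities refer to the experiment that we are defining. This is not circular, because they depend only on how the adversaries behave before step $t$.

A *continuation* $Z$ is a sequence of pairs $(a,b)$ of actions. Write $|Z|_a$ and $|Z|_b$ for the numbers of bits in its first and second components, and $|Z|$ for their sum.

**Cuts.** The adversary adds noise only during *cuts*. She is *ready* after step $s$ if all of the following hold:

- no cut is in progress;
- step $s$ carried a bit on the connection, or $s=0$;
- at most $\lambda$ bits have been sent on the connection so far.

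If ready, she starts a cut in step $s+1$ with probability $q$.

Let $A_s\cdot Z$ be the view she would have if the actions after step $s$ were $Z$ and she started no cut. During a cut she builds two continuations, both initially empty. She shows $Z$ to the core and $Z'$ to the leaf.

> **Algorithm 2: step $t$ of a cut that started in step $s+1$.**
>
> 1. Draw fake actions $\tilde a\sim Q^a(\cdot\mid A_s\cdot Z)$ and $\tilde b\sim Q^b(\cdot\mid A_s\cdot Z')$.
> 2. Draw guesses $\hat a$ and $\hat b$ uniformly among the actions with the supports of $a_t$ and $b_t$, respectively.
> 3. Append $(\tilde a,\hat b)$ to $Z$, and append $(\hat a,\tilde b)$ to $Z'$.
> 4. If $|Z|>w$ or $|Z'|>w$, end the cut and add no noise in this step. Otherwise set $e_t=[\tilde a]\oplus[\hat a]$ and $f_t=[\tilde b]\oplus[\hat b]$.

As long as the cut continues and all guesses are correct, the core's actions and readings are those of a noiseless run of $Z$. Likewise the leaf's are those of a noiseless run of $Z'$.

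**Lemma 4.1.** *With probability $1-o(1)$, the adversaries together flip at most $L/n^{1-\varepsilon}$ bits.*

*Proof.* Each adversary is ready at most $\lambda+1$ times, so she makes at most $q(\lambda+1)$ cuts in expectation. A cut has noise of total weight at most $2w$ and costs at most $4w$ flips. The expected total is at most
$$4wq(\lambda+1)N=O(Ln^{-1+\varepsilon/2}\log^2n).$$
Apply Markov's inequality. ∎

### 4.4 Blocks

The following definitions are used only in the analysis. The leaf, its adversary and the rest of the system have independent randomness. Hence
$$\Pr[x_u=x,\ R_t=h]=\Pr[x_u=x]\;\alpha_x(h)\,\beta(h)\,\gamma(h). \tag{2}$$
Here $\alpha_x(h)$ is the probability that the leaf, with table $x$, takes its actions in $h$ when fed its readings in $h$. The factor $\beta(h)$ is the corresponding probability for the rest of the system, and depends only on the core's actions and readings on this connection. The factor $\gamma(h)$ is the probability of the adversary's choices.

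Let $\mu_h$ be the law of $x_u$ given the history $h$. Suppose $h$ has length $s$ and leaves the adversary ready. For a continuation $Z=((a^i,b^i))_i$, we define:

- $\alpha_{x,h}(Z)$, the probability that after $h$ the leaf with table $x$ takes the actions $a^i$ when fed the readings $[b^i]$;
- $\alpha_h(Z)=\sum_x\mu_h(x)\alpha_{x,h}(Z)$;
- $\beta_h(Z)$, the probability that after $h$ the core takes the actions $b^i$ when fed the readings $[a^i]$;
- $Q^a_h(Z)=\prod_iQ^a(a^i\mid A_s\cdot Z_{<i})$ and $Q^b_h(Z)=\prod_iQ^b(b^i\mid A_s\cdot Z_{<i})$.

Call $Z$ *good* if $|Z|\le w$ and every prefix $Y$ of $Z$ satisfies
$$Q^a_h(Y)\ge2^{-w}\alpha_h(Y),\qquad Q^b_h(Y)\ge2^{-w}\beta_h(Y). \tag{3}$$

We divide time on the connection into blocks, the first starting at time $0$. Consider a block that starts at time $s$ with history $h$. It is *protected* if the adversary is ready after step $s$, and *plain* otherwise. At a time $t\ge s$:

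- A protected block is *regular* if no cut has started since time $s$ and the real actions since then form a good continuation.
- A protected block is *forged* if a cut started in step $s+1$, all its guesses so far are correct, and both $Z$ and $Z'$ are good.
- A plain block is *regular* if steps $s+1,\dots,t$ are *quiet*, meaning that no real bit is sent and no fake bit is drawn. In this case $h$ and $t$ determine $R_t$.

Define
$$\nu_{h,t}(x)=\Pr[x_u=x\text{ and the block is regular at time }t\mid R_s=h].$$
The *deadline* of the block is the first $t$ at which $\nu_{h,t}$ has total mass less than $1/2$. It is determined by $h$.

The block ends at its deadline or at the first time it is neither regular nor forged, whichever comes first. The next block starts at that time. The last block is truncated at $\tau$.

A block is *early* if at most $\lambda$ bits have been sent on the connection when it starts. Let $\rho$ be the first step by which more than $\lambda+2w$ bits have been sent on the connection, or $\tau$ if there is none. A block that has not ended contains at most $2w$ real bits. So every step of an early block is at most $\rho$. At most $\bar\lambda$ bits are sent on the connection through step $\rho$.

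## 5 Analysis of the Adversary

### 5.1 There Are Few Blocks

Let
$$\ell^a_t=\log\frac{\Pr[a_t\mid R_{t-1}]}{Q^a(a_t\mid A_{t-1})},$$
and define $\ell^b_t$ similarly. These measure how much worse the adversary predicts than someone who knows the history. Given $R_{t-1}$, each has nonnegative expectation, because that expectation is a relative entropy.

**Lemma 5.1.** *$\mathbb E\sum_{t\le\rho}\ell_t^a\le2\bar\lambda$, and the same holds for $\ell^b_t$.*

*Proof.* The time $\rho$ is a stopping time for the adversary's view. Freeze $R_t$ and $A_t$ at time $\rho$, and treat later actions as silent and later terms as zero. Let $g_t=|a_t|+|b_t|$ and $I_t=I(A_t;R_{t-1}\mid A_{t-1})$. Then
$$\mathbb E\,\ell^a_t=H(\operatorname{supp}a_t\mid A_{t-1})+\mathbb E|a_t|-H(a_t\mid R_{t-1})\le I(\operatorname{supp}a_t;R_{t-1}\mid A_{t-1})+\mathbb Eg_t\le I_t+\mathbb Eg_t .$$

Given $R_{t-1}$ and $A_t$, all that is unknown in $R_t$ is the values of $g_t$ bits. Therefore
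$$H(R_t\mid A_t)\le H(R_{t-1}\mid A_t)+\mathbb Eg_t=H(R_{t-1}\mid A_{t-1})-I_t+\mathbb Eg_t .$$
Summing over $t$ gives $\sum_tI_t\le\sum_t\mathbb Eg_t\le\bar\lambda$, and the bound follows. The proof for $\ell^b_t$ is identical. ∎

**Lemma 5.2.** *The number $K$ of early blocks of a leaf satisfies $\mathbb EK\le96\bar\lambda/w+20$.*

*Proof.* Apart from at most one unfinished block, every early block has one of the following types.

1. It is regular at its deadline.
2. It is not of type 1, and its last step belongs to a cut.
3. It is protected, meets no cut, and contains more than $w$ bits.
4. It is protected, meets no cut, and violates (3).
5. It is plain, and its last step carries a real bit and does not belong to a cut.

The list is exhaustive, since a protected block that meets a cut ends during that cut. Let $K_i$ count the blocks of type $i$.

A cut has at most $2w+1$ steps that are not quiet, and it meets at most one protected block. So it accounts for at most $2w+2$ blocks of type 2. Hence, for large $n$,
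$$\mathbb EK_2\le(2w+2)q(\lambda+1)\le\bar\lambda/w.$$
Also $K_3\le\bar\lambda/w$.

For an early block, let $J$ be the sum of $\ell^a_t$ over its steps. The products of the factors $2^{-\ell^a_t}$ form a supermartingale, so $\mathbb E[2^{-J}]\le1$ given the history at the start of the block. Moreover,
$$w\,\mathbf 1[J>w]\le\max(J,0)\le J+2^{-J}.$$
Whether step $t$ lies in an early block is determined by $R_{t-1}$, and if it does then $t\le\rho$. Since each $\ell^a_t$ has nonnegative conditional expectation, Lemma 5.1 bounds the expected sum of $J$ over early blocks by $2\bar\lambda$. The expected number of early blocks with $J>w$ is thus at most $(2\bar\lambda+\mathbb EK)/w$. The same holds for $\ell^b_t$.

In a protected block that meets no cut, (2) shows that the two sums are $\log(\alpha_h(Z)/Q^a_h(Z))$ and $\log(\beta_h(Z)/Q^b_h(Z))$. It follows that
$$\mathbb EK_4\le(4\bar\lambda+2\,\mathbb EK)/w .$$

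Let $K_{\rm prot}$ and $K_{\rm plain}$ count the early protected and plain blocks, and put $X=\mathbb E[K_2+K_3+K_4]$. Given its starting history, a block has type 1 with probability less than $1/2$. Hence $\mathbb EK_{\rm prot}\le2(X+1)$.

A block of type 5 is followed by an early protected block, unless it is the last early block. So $K_5\le K_{\rm prot}+1$, and therefore $\mathbb EK_{\rm plain}\le2(X+\mathbb EK_{\rm prot}+2)$. Altogether,
$$\mathbb EK\le8X+10\le48\bar\lambda/w+16\,\mathbb EK/w+10 .$$
The lemma follows once $w\ge32$. ∎

### 5.2 An Unfinished Block Leaves Doubt

We introduce an observer who knows at least as much about the connections as the core. Suppose that the block current at time $t$ started at time $s\le t$. The observer's knowledge $\Gamma^u_t$ consists of $t$, the history $R_s$, and, if the block is protected, a continuation $Z$. This is the real continuation if the block is regular, and the one shown to the core if it is forged. The observer is not told which case holds.

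Note that $\Gamma^u_t$ determines $\Gamma^u_{t-1}$. It also determines the core's actions and readings on this connection through step $t$.

**Lemma 5.3.** *Let $\eta=q\,2^{-4w-1}$, and let $h$ be the starting history of the block current at time $t$. For every table $x$,*
$$\Pr[x_u=x\mid\Gamma^u_t]\ge\eta\,\nu_{h,t}(x).$$

*Proof.* If $t=s$ or the block is plain, the left side is $\nu_{h,t}(x)$ divided by the total mass of $\nu_{h,t}$, and we are done.

Otherwise, condition on $h$ and let $Z$ be the good continuation in $\Gamma^u_t$. The probability that the block is regular with continuation $Z$ is at most $P=\alpha_h(Z)\beta_h(Z)$. Similarly,
$$\nu_{h,t}(x)\le\mu_h(x)\sum_{Z'}\alpha_{x,h}(Z')\beta_h(Z'), \tag{4}$$
where $Z'$ ranges over good continuations of length $t-s$.

By Algorithm 2, the probability that $x_u=x$ and the block is forged with continuations $Z,Z'$ is
$$q\cdot\beta_h(Z)\,Q^a_h(Z)\,2^{-|Z|_b}\cdot\mu_h(x)\,\alpha_{x,h}(Z')\,Q^b_h(Z')\,2^{-|Z'|_a}.$$
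The powers of two are the probabilities of guessing the real bits. Summing over good $Z'$ gives $\kappa\,\xi(x)$, where
$$\kappa=q\,\beta_h(Z)Q^a_h(Z)2^{-|Z|_b},\qquad \xi(x)=\mu_h(x)\sum_{Z'}\alpha_{x,h}(Z')Q^b_h(Z')2^{-|Z'|_a}.$$
By goodness and (4), we have $\kappa\ge q2^{-2w}P$ and $\xi(x)\ge2^{-2w}\nu_{h,t}(x)$.

For each $x$, the product $\alpha_{x,h}Q^b_h$ is a probability distribution on continuations of length $t-s$. So $\sum_x\xi(x)\le1$. The observed value of $\Gamma^u_t$ therefore has conditional probability at most $P+\kappa$, and
$$\Pr[x_u=x\mid\Gamma^u_t]\ge\frac{\kappa\,\xi(x)}{P+\kappa}\ge\frac{q2^{-2w}}2\,\xi(x)\ge\eta\,\nu_{h,t}(x).\qquad∎$$

We now consider all leaves together. Order the pairs $(t,u)$ lexicographically and call them *moments*. At moment $(t,u)$ the observer learns $\Gamma^u_t$. We add an initial moment at which nothing is known. Let $\mathcal F$ denote the observer's knowledge at a given moment.

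**Lemma 5.4.** *Given $\mathcal F$, the tables are independent, and $x_u$ has its conditional law given the latest $\Gamma^u$. At the last moment, the hub's output is independent of the tables given $\mathcal F$.*

*Proof.* The joint probability of the tables and the histories $h_u$ up to this moment is
$$\beta^*\prod_u\Pr[x_u]\,\alpha_{x_u}(h_u)\,\gamma(h_u),$$
where $\beta^*$ is the probability that the core takes its actions given its readings. The factor $\beta^*$ is determined by $\mathcal F$, and conditioning on $\mathcal F$ restricts each $h_u$ separately. So the conditional law is a product.

Its $u$-th factor is also what one obtains by conditioning (2) on $\Gamma^u$, since $\Gamma^u$ determines $\beta(h_u)$. For the last claim, include the output among the actions of the core. ∎

A node is *exposed* at a moment if it lies on the true path with probability more than $2/W$ given $\mathcal F$. A leaf is *undecided* on a node $p$ if $\mu_h$ gives each value of $x_u(p)$ probability at most $1/4$. Here $h$ is the starting history in the latest $\Gamma^u$.

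**Lemma 5.5.** *If at least $N/2$ leaves are undecided on $p$, then no child $p\circ z$ of $p$ is exposed.*

*Proof.* Let $u$ be undecided. Its current block has not reached its deadline, so $\nu_{h,t}$ has mass at least $1/2$. Also $\nu_{h,t}\le\mu_h$. Thus $\nu_{h,t}$ gives mass at least $1/4$ to the event $x_u(p)\ne z$, for every $z$. By Lemmas 5.3 and 5.4, each value of $x_u(p)$ has probability at most $1-\eta/4$ given $\mathcal F$.

Let $V,V'$ be independent samples from this conditional law. Then $\Pr[V\ne V']\ge\eta/4$. Every $W$-th root of unity other than $1$ has real part at most $1-8/W^2$. Since $W$ is prime, each such root $\omega$ satisfies
$$|\mathbb E\,\omega^V|^2=\mathbb E\operatorname{Re}\omega^{V-V'}\le1-2\eta/W^2 .$$
By independence and Fourier inversion, each value of $\sum_ux_u(p)$ has conditional probability at most
$$1/W+\exp\big(-\eta N/(2W^2)\big).$$
Now $\eta N\ge n^{\varepsilon/4}/6$ and $W^2\le4n^{\varepsilon/10}$, so this is at most $2/W$ for large $n$. Finally, $p\circ z$ can lie on the true path only if this sum equals $z$. ∎

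### 5.3 Looking Ahead Does Not Help

Leaf $u$ *settles* $p$ at the first moment $(t,u)$ at which one of its early blocks ends and $\mu_{R_t}$ gives some value of $x_u(p)$ probability more than $1/4$. Whether this happens is known to the observer at that moment.

Let $U$ count the pairs $(u,p)$ such that $p$ lies on the true path and $u$ settles $p$ at a moment when $p$ is not exposed.

**Lemma 5.6.** *$\mathbb EU=o(Nd)$.*

*Proof.* A distribution on $\mathbb Z_W$ with an atom larger than $1/4$ has entropy at most $1+\frac34\log W$. This is at most $\log W-1$ for $W\ge256$.

Let $\theta$ be the step at which $u$ settles $p$, or $\rho$ if it never does. This is a stopping time with $\theta\le\rho$. So
$$\Pr[u\text{ settles }p]\le I(x_u(p);R_\theta)\le I(x_u(p);R_\rho).$$
The entries of $x_u$ are independent. Hence the expected number of nodes settled by $u$ is at most $I(x_u;R_\rho)$.

By (2), the rest of step $t$ is independent of $x_u$ given $R_{t-1}$ and $a_t$. By the chain rule, $I(x_u;R_\rho)$ is then at most the entropy of the leaf's sequence of actions, with silence substituted after $\rho$. This sequence is specified by at most $\bar\lambda$ of the $2W\tau$ triples (channel, step, value). Using $\bar\lambda\ge d$, $\tau\le6NdS$ and $NW\le n\le S$, we get
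$$I(x_u;R_\rho)\le\bar\lambda\log(2eW\tau/\bar\lambda)\le3\bar\lambda\log S .$$

Whenever a node is settled while unexposed, it lies on the true path with conditional probability at most $2/W$. Summing over leaves, nodes and moments, and using (1),
$$\mathbb EU\le\frac2W\cdot3N\bar\lambda\log S=O\Big(\frac{Nd\log n}{\log^2S}\Big)=o(Nd).\qquad∎$$

### 5.4 Resource Costs

*Proof of Theorem 1.1.* Suppose the theorem fails for $\pi'$. Then for every input and every traffic-aware adversary within the budget, with probability at least $2/3$, the hub outputs $p_d$ by step $\tau$ and at most $B$ bits are sent.

Apply this to the adversary of Section 4, stopped when her budget runs out. By Lemma 4.1, the same event has probability at least $2/3-o(1)$ in our experiment, where she is not stopped.

By Lemma 5.4, the probability that the hub outputs $p_d$ while $p_d$ is unexposed at the last moment is at most $2/W$. So with probability at least $1/2$, the node $p_d$ is exposed at the last moment and at most $B$ bits are sent. Fix such an outcome.

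Call a leaf *light* if its connection carries at most $\lambda$ bits in total. At most $N/10$ leaves are not light, and all blocks of a light leaf are early.

Let $\sigma_j$ be the first moment at which $p_j$ is exposed. The parent of an exposed node is exposed, so $\sigma_0\le\sigma_1\le\dots\le\sigma_d$.

Fix $j<d$. By Lemma 5.5, more than $N/2$ leaves are not undecided on $p_j$ at moment $\sigma_{j+1}$. At least $0.4N$ of them are light. Every leaf starts out undecided, so each of these light leaves settled $p_j$ at or before $\sigma_{j+1}$. There are three cases.

- It settled $p_j$ before $\sigma_j$. Then the pair is counted by $U$.
- It settled $p_j$ at $\sigma_j$. At most one leaf does so, because a moment belongs to a single leaf.
- It settled $p_j$ in $(\sigma_j,\sigma_{j+1}]$. Then one of its early blocks ends in this interval.

The intervals are disjoint for different $j$. If $K_{\rm all}$ is the total number of early blocks, summing over $j$ gives $K_{\rm all}+U\ge(0.4N-1)d$. This holds with probability at least $1/2$, so
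$$\mathbb EK_{\rm all}+\mathbb EU\ge0.19\,Nd .$$

On the other hand, $w\ge(\varepsilon/21)\log n$ for large $n$. Lemmas 5.2 and 5.6 and inequality (1) give
$$\mathbb EK_{\rm all}+\mathbb EU\le\big(96\cdot60\cdot21\,c/\varepsilon+o(1)\big)Nd\le0.13\,Nd .$$
This is a contradiction. ∎

**Remark 5.7.** The proof treats the core as one machine. It therefore also applies to a star with $N$ leaves, viewed as using one channel of each connection in each direction. The adversary never draws a bit on an unused channel.

On the star, the same problem has a protocol with a fixed order of speaking and length $L^*=2Nd\lceil\log W\rceil$. For $S$ polynomial in $n$, we have $\log W=O(\log\log n)$. So simulating this protocol with polynomial slowdown takes $\Omega(L^*\log N/\log\log N)$ bits against a traffic-aware adversary who flips at most $L^*/N^{1-\varepsilon}$ bits.

## 6 Conclusion and Future Work

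We have determined the overhead of simulating asynchronous protocols with $m\le L\le\mathrm{poly}(n)$, in polynomial time and without pre-shared keys, when each flip may cost only a constant number of bits. If the adversary sees the traffic, the worst-case overhead is $\Theta(\log n)$, whether or not she also sees past contents. If she is oblivious, it is constant.

Some questions remain. First, for superpolynomial $L$ our lower bound has $\log n$ where our upper bound has $\log(nL)$. Can the dependence on $L$ be removed? Second, what is the least overhead against oblivious noise when only polylogarithmic slowdown is allowed? Third, does the full $\Omega(\log n)$ bound hold for protocols with a fixed order of speaking? Finally, our adversary's predictions need not be efficiently computable. What is the least overhead against an efficient one?
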